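# Degree-independent stability of compact B-spline duals on a uniform grid requires support of order $p\log p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cardinal B-splines of degree $p$, sampled on a grid $q\ge2$ times finer than their knots, have compactly supported duals. Each dual defines a local projector onto the spline space. We study the smallest $\ell^2$ norm of this projector among all duals supported in $[-R,R]$. For fixed $q$, with $n=p+1$ and $R\ge Cn$, the inverse hyperbolic cosine of that norm is comparable to $n\exp(-\pi^2R/(4n))$, up to an additive $O(1/n)$. The norm can therefore stay bounded as $p\to\infty$ if and only if $R\ge\frac4{\pi^2}p\log p-O(p)$, and supports of length $O(p)$ force exponential growth. The constant $4/\pi^2$ is the same for every $q$, and also for duals in $L^2(\mathbb R)$. Keeping the dual itself within a constant factor of its least possible norm takes only half this radius. For $q=2$ we also find the exact asymptotics for the shortest dual. The results determine how the support of the dual affects the worst-case residual of the AZ algorithm for spline extension.

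**Keywords** B-spline, dual spline basis, oversampling, local projector, AZ algorithm

**Mathematics Subject Classification (2010)** 41A15, 65D07, 42C15

## 1 Introduction

The least squares projection onto a spline space has norm one, but each of its coefficients generally depends on all the data. A compactly supported dual of the B-spline gives a projection that is local, at the price of a larger norm. This paper asks how long the support must be for that price to remain bounded as the degree grows.

The question arises from the spline extension method of Coppé and Huybrechs [3]. They prove that B-splines have compact duals on every oversampled grid, and they use these duals in the AZ algorithm [4] to approximate functions on general domains. They note that their existence theorem gives no bound on the dual. In their experiments, short duals lose accuracy and longer ones with smaller entries recover it.

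Earlier work on local duals mostly fixes either the degree or the support. García, Hernández-Medina and Pérez-Villalón [5] characterize the existence of compactly supported reconstruction functions under oversampling. Gauthier, Duval and Pesquet [6] optimize finite inverses of oversampled filter banks numerically. Actis, Figueroa and Garau [1] examine the trade-off between locality and stability for left inverses of B-spline subdivision matrices. In the continuous setting, the functionals of de Boor [2] are supported within a single B-spline. They apply to arbitrary knots, and their bounds are exponential in the degree, see also [8]. We know of no earlier result that identifies the support needed for a bound independent of the degree.

We state the answer in §2. The proof reduces the problem to the approximation of a steep step by a band-limited function, with an error that decays like $e^{-a|t|}$ away from the step. Such problems belong to the theory of fast decreasing polynomials, where the order $a\log a$ is known from Ivanov and Totik [7]. Here we need the sharp constant, the dependence on the error and exact biorthogonality. The lower bound in §3 follows from a contour integral. The construction in §4 uses a double exponential window, in the spirit of Takahasi and Mori [11].

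In §5 we treat the shortest dual for twofold oversampling, and in §6 we apply the results to the AZ algorithm. Three lemmas are proved in the appendices.

## 2 B-splines and their compact duals

### 2.1 Two measures of stability

Let $p\ge1$ and $n=p+1$. The centred B-spline $\beta$ of degree $p$ is supported in $[-n/2,n/2]$ and has Fourier transform
$$\hat\beta(\omega)=\Big(\frac{2\sin(\omega/2)}{\omega}\Big)^n .$$
Fix $q\in\{2,3,\dots\}\cup\{\infty\}$. For finite $q$, let $\mu_q$ give mass $1/q$ to each point of $q^{-1}\mathbb Z$. Let $\mu_\infty$ be Lebesgue measure. Positive constants $c,C,n_0$ and implied constants depend only on $q$, unless stated otherwise, and may change between occurrences.

A *dual of radius $R$* is a real $h\in L^2(\mu_q)$ that vanishes outside $[-R,R]$ and satisfies
$$\int h\,\beta(\cdot-k)\,d\mu_q=\delta_k,\qquad k\in\mathbb Z .$$
Up to scaling, these are the compact discrete duals of [3], whose support parameter is $K=qR$. Define $A,Z:\ell^2(\mathbb Z)\to L^2(\mu_q)$ by
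$$Ax=\sum_kx_k\beta(\cdot-k),\qquad Zx=\sum_kx_kh(\cdot-k).$$
Then $Z^*A=I$, so $AZ^*$ is a projector onto the spline space. We measure its size and the size of the dual by
$$\Lambda(h)=\|AZ^*\|,\qquad \nu(h)=\frac{\|Z\|}{\|A^\dagger\|},$$
where $A^\dagger$ is the pseudoinverse. Both quantities are at least $1$, and both equal $1$ for the least squares choice $Z^*=A^\dagger$. Let $\Lambda_p(R)$ and $\nu_p(R)$ be their infima over all duals of radius $R$, with value $\infty$ if there is none.

**Theorem 1.** *There are constants $c,C>0$, depending only on $q$, such that for all $p\ge1$ and $R\ge Cn$,*
$$c\,n\,e^{-\pi^2R/(4n)}-\frac C{n^2}\ \le\ \operatorname{arcosh}\Lambda_p(R)\ \le\ C\,n\,e^{-\pi^2R/(4n)}+\frac Cn, \tag{1}$$
$$c\,n\,e^{-\pi^2R/(2n)}-C\ \le\ \log\nu_p(R)\ \le\ C\,n\,e^{-\pi^2R/(2n)}+C. \tag{2}$$
*The lower bounds hold for all $R\ge0$.*

The thresholds can be read off directly.

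**Corollary 2.** *Fix $q$ and a sequence of radii $R_p$, and let $p\to\infty$.*

1. *$\limsup\Lambda_p(R_p)<\infty$ if and only if $R_p\ge\frac4{\pi^2}p\log p-O(p)$.*
2. *$\Lambda_p(R_p)\to1$ if and only if $\big(R_p-\frac4{\pi^2}p\log p\big)/p\to\infty$.*
3. *If $R_p=O(p)$, then $\Lambda_p(R_p)$ grows at least exponentially in $p$.*
4. *$\limsup\nu_p(R_p)<\infty$ if and only if $R_p\ge\frac2{\pi^2}p\log p-O(p)$.*

A small dual thus need not give a small projector. At radius $\frac2{\pi^2}n\log n$ and for large $n$, some duals have bounded $\nu(h)$, yet every dual has $\Lambda(h)\ge e^{c\sqrt n}$.

**Remark 3.** Giving up shift invariance does not help. Let $Pf=\sum_k\langle f,h_k\rangle\beta(\cdot-k)$ be any bounded projector onto the spline space, with real $h_k$ supported in $[k-R,k+R]$. The $h_k$ are bounded in $L^2(\mu_q)$. Hence the means $J^{-1}\sum_{k=1}^Jh_k(\cdot+k)$ have a weak limit point $h$, which is a dual of radius $R$. On compactly supported functions, its projector is a limit of means of shifted copies of $P$. Therefore $\|P\|\ge\Lambda(h)\ge\Lambda_p(R)$.

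### 2.2 Description in the frequency domain

Let $B$ and $H$ be the Fourier transforms of $\beta$ and $h$ with respect to $\mu_q$. By Poisson summation, $B(\omega)=\sum_m\hat\beta(\omega+2\pi qm)$, with only the term $m=0$ if $q=\infty$. The function $B$ is real and even, and $|B|\le1$ on $\mathbb R$. Write
$$[H](\omega)^2=\sum_j|H(\omega+2\pi j)|^2,$$
where $j$ runs over the residues modulo $q$, or over $\mathbb Z$ if $q=\infty$. The standard Fourier description of shift-invariant projectors, see for example [12], turns duality into
$$\sum_j(BH)(\omega+2\pi j)=\sum_{j\in\mathbb Z}(\hat\beta H)(\omega+2\pi j)=1, \tag{3}$$
and gives
$$\Lambda(h)=\sup\,[B][H],\qquad \nu(h)=\sup\,[H]\cdot\min\,[B].$$
Replacing $h$ by its even part replaces $H$ by $\operatorname{Re}H$. This preserves (3) and does not increase $[H]$. We may therefore assume that $H$ is real and even.

Let $\theta=2/3$ and $n\ge n_0$. For $0\le t\le1$ put
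$$w_\pm=\hat\beta(\pi\pm t),\qquad w_0=(2/\pi)^n,\qquad r=\frac{w_+}{w_-}=\Big(\frac{\pi-t}{\pi+t}\Big)^n .$$
The identity $|\hat\beta(\omega+2\pi j)/\hat\beta(\omega)|=|\omega/(\omega+2\pi j)|^n$ gives
$$B(\omega)=\hat\beta(\omega)\big(1+O(\theta^n)\big),\qquad \omega\in\mathbb C,\ |\omega|\le5, \tag{4}$$
$$\sum_{j\ne0,-1}|\hat\beta(\pi-t+2\pi j)|\le C\theta^nw_+ . \tag{5}$$
In the same way,
$$[B](\pi\pm t)=\sqrt{w_+^2+w_-^2}\,\big(1+O(\theta^n)\big),\qquad [B](\omega)=\hat\beta(\omega)\big(1+O(\theta^n)\big)\ \text{ for }0\le\omega\le\pi-1 . \tag{6}$$
In particular, $cw_0\le\min[B]\le Cw_0$ and $[B]\le C$.

From now on $a=2n/\pi$ when we study $\Lambda$, and $a=n/\pi$ when we study $\nu$. Put
$$\sigma_a(t)=\frac1{1+e^{2at}},\qquad W_a(t)=e^{-at-nt^2/7}.$$
Taylor estimates for $\log r$ and for $\log(w_+/w_0)=n\log\frac{\cos(t/2)}{1+t/\pi}$ show that, on $[0,1]$,
$$W_a\le r\le e^{-at}\quad(a=2n/\pi),\qquad\quad W_a\le \frac{w_+}{w_0}\le e^{-at}\quad(a=n/\pi). \tag{7}$$
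In both cases $W_a\ge e^{-3at/2}\ge e^{-n}$ on $[0,1]$. Finally, for $a=2n/\pi$ we have $0\le-\log r-at\le Cnt^3$. The function $\sigma_*=r^2/(1+r^2)$ therefore satisfies
$$|\sigma_*-\sigma_a|\le Cnt^3e^{-2at}\le Cn^{-2}W_a\qquad\text{on }[0,1]. \tag{8}$$

## 3 A lower bound for all duals

Near frequency $\pi$, two terms of (3) exchange dominance. A stable dual has to switch from one to the other within a window of width about $1/n$. The next lemma, proved in Appendix A, quantifies the cost of that switch.

**Lemma 4.** *Let $n\ge n_0$ and $a\in\{n/\pi,2n/\pi\}$. Let $G$ be entire of exponential type at most $T$. Suppose that*
$$|G(t)-\sigma_a(t)|\le\varepsilon e^{-a|t|}\quad(|t|\le1),\qquad |G(t)-\sigma_a(t)|\le\varepsilon e^{n}\quad(t\in\mathbb R).$$
*Then $\varepsilon\ge\frac2\pi\sinh\big(c\,n\,e^{-\pi T/(2a)}\big)$.*

*Proof of the lower bounds in Theorem 1.* For $n<n_0$ they hold after enlarging $C$. Let $n\ge n_0$ and let $h$ be an even dual of radius $R$. The function
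$$G(t)=\hat\beta(\pi+t)H(\pi+t)$$
is entire of type at most $T=R+n/2$. By (3) and (5), for $0\le t\le1$,
$$|G(t)|\le w_+[H](\pi+t),\qquad |G(t)+G(-t)-1|\le C\theta^nw_+[H](\pi+t). \tag{9}$$
Since $\sigma_a(t)+\sigma_a(-t)=1$, the second inequality transfers estimates for $G-\sigma_a$ from $t$ to $-t$.

Consider $\nu=\nu(h)$ first, with $a=n/\pi$. We have $[H]\le C\nu/w_0$, so $w_+[H]\le C\nu e^{-at}$ by (7). Moreover $|G|\le C\nu(\pi/2)^n$ on $\mathbb R$. Lemma 4 applies with $\varepsilon=C\nu$. Together with $\nu\ge1$, this gives the lower bound in (2).

Next consider $\Lambda=\Lambda(h)$, with $a=2n/\pi$, and put $\tau=\sqrt{\Lambda^2-1}$. By (3),
$$\Big[H-\frac B{[B]^2}\Big]^2=[H]^2-\frac1{[B]^2}\le\frac{\tau^2}{[B]^2}.$$
Take the entry at $\pi+t$, multiply by $w_+$, and use (4) and (6). This yields
$$|G(t)-\sigma_*(t)|\le C(\tau+\theta^n)\,r,\qquad 0\le t\le1 .$$
We also have $w_+[H](\pi+t)\le C(1+\tau)r$. Hence (7), (8) and (9) give
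$$|G(t)-\sigma_a(t)|\le C(\tau+n^{-2})e^{-a|t|},\qquad|t|\le1 .$$
On $\mathbb R$ we have $|G|\le C(1+\tau)(\pi/2)^n$, so Lemma 4 applies with $\varepsilon=C(\tau+n^{-2})$. As $\sinh(\lambda y)\le\lambda\sinh y$ for $0\le\lambda\le1$ and $y\ge0$, we obtain
$$\tau+n^{-2}\ge\sinh\big(c\,n\,e^{-\pi^2R/(4n)}\big).$$
The lower bound in (1) follows, because $\operatorname{arcosh}\Lambda=\operatorname{arsinh}\tau$ and $\operatorname{arsinh}$ is $1$-Lipschitz. ∎

## 4 The construction of stable duals

The construction has two ingredients. The first, proved in Appendix A, is a step that matches Lemma 4.

**Lemma 5.** *Let $a\in\{n/\pi,2n/\pi\}$ and let $D\ge2$ be an integer. There are $V_0,n_0,C$, depending on $D$, with the following property. For $n\ge n_0$ and $V\ge V_0$, put*
$$\alpha=\frac{2n}{\cosh V-1},\qquad \delta=\alpha e^{2\alpha}+\frac1n .$$
*There is a real entire function $F$ of type at most $2aV/\pi+Cn$ such that $F(t)+F(-t)=1$, $|F|\le Cn$ on $\mathbb R$, and*
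$$|F(t)-\sigma_a(t)|\le C\delta\,W_a(t)\quad(0\le t\le1),\qquad |F(t)|\le(1+t)^{-Dn}\quad(t\ge1).$$

The second, proved in Appendix B, is a short dual of at most exponential size. It serves to restore exact biorthogonality.

**Lemma 6.** *There is a constant $C_0\ge1$, depending only on $q$, such that for every $p\ge1$ some even dual $h_0$ of radius $C_0n$ satisfies $[H_0]\le e^{C_0n}$.*

*Proof of the upper bounds in Theorem 1.* Lemma 6 covers $n<n_0$. Let $n\ge n_0$ and $\eta=e^{-(C_0+3)n}$.

*Step 1: an approximate dual.* By (4), $1/B$ is analytic and bounded by $e^{Cn}$ on $|\omega|\le5$. Since $\pi+1<5$, it has a Taylor polynomial $U$ of degree $O(n)$ with
$$|1-BU|\le\eta\ \text{ on }[-\pi-1,\pi+1],\qquad |U(\pi+t)|\le(1+t)^{Cn}\ \text{ for }t\ge1 .$$
Take $F$ from Lemma 5 and set $G(\omega)=F(\omega-\pi)-F(\omega+\pi)$. Both $U$ and $G$ are even, and by telescoping
$$\sum_{j\in\mathbb Z}G(\omega+2\pi j)=1 .$$
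Fix $D$, depending only on $q$, so large that $2^{-Dn}\le\eta$ and
$$|G(\pi+t)|\,\big(1+|U(\pi+t)|\big)\le\eta\,(1+t)^{-2},\qquad t\ge1 . \tag{10}$$

The function $GU$ has type at most $T=2aV/\pi+Cn$. By the Paley–Wiener theorem, its inverse Fourier transform is continuous and vanishes outside $[-T,T]$. As an element of $L^2(\mu_q)$, that inverse transform has Fourier transform
$$H_1(\omega)=\sum_m(GU)(\omega+2\pi qm),$$
again with only $m=0$ if $q=\infty$.

*Step 2: exact biorthogonality.* The defect in (3) is
$$E(\omega)=1-\sum_j(BH_1)(\omega+2\pi j)=\sum_{j\in\mathbb Z}\big(G\,(1-BU)\big)(\omega+2\pi j).$$
It is a trigonometric polynomial of degree at most $T+n/2$, and $|E|\le Cn\eta$. Hence $H=H_1+EH_0$ satisfies (3) exactly. It is the transform of a dual $h$ of radius at most $2aV/\pi+C_1n$, for a constant $C_1$. The correction satisfies $[EH_0]\le Cne^{-3n}$.

Choose $V=\pi(R-C_1n)/(2a)$. Then $h$ has radius $R$. For $R\ge Cn$ we have $V\ge V_0$ and
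$$\alpha\le C\,n\,e^{-\pi R/(2a)}. \tag{11}$$

*Step 3: the norms.* It suffices to consider $0\le\omega\le\pi$. By (4), $B\ge ce^{-n}$ on $[0,\pi+1]$, so $|U-1/B|\le C\eta e^n$ there. Together with (10), this determines the vector $(H(\omega+2\pi j))_j$ up to an error of norm $O(ne^{-2n})$:

- If $\omega\le\pi-1$, its only entry is $1/B(\omega)$, at $j=0$.
- If $\omega=\pi-t$ with $0\le t\le1$, its only entries are $(1-F(t))/B(\pi-t)$ at $j=0$ and $F(t)/B(\pi+t)$ at $j=-1$.

Let $a=2n/\pi$. In the first case, $[B][H]=1+O(\theta^n)$ by (4) and (6). In the second case we use the identity
$$(w_+^2+w_-^2)\Big(\frac{(1-F)^2}{w_-^2}+\frac{F^2}{w_+^2}\Big)=1+\Big(r+\frac1r\Big)^2(F-\sigma_*)^2 .$$
By Lemma 5, (7) and (8), $|F-\sigma_*|\le C\delta r$. Hence $\Lambda(h)^2\le(1+C\theta^n)(1+C\delta^2)$. Since $\delta\ge1/n$, it follows that
$$\operatorname{arcosh}\Lambda(h)\le\operatorname{arsinh}(C\delta)\le C(\alpha+1/n).$$
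With (11), this is the upper bound in (1).

Let $a=n/\pi$. On $[0,1]$ we have $|F|\le C(1+\delta)W_a\le C(1+\delta)w_+/w_0$. Moreover $B\ge cw_0$ on $[0,\pi]$. Hence $[H]\le C(1+\delta)/w_0$ in both cases, and $\log\nu(h)\le C(1+\alpha)$. With (11), this is the upper bound in (2). ∎

## 5 The shortest dual for twofold oversampling

For $q=2$, the other end of the trade-off can be computed precisely. The growth is, up to an algebraic factor, the square of the condition number of $A$, which is of order $(\pi/2)^n$.

**Theorem 7.** *Let $q=2$. There is exactly one dual $h$ of radius $(p-1)/2$, and there is none of smaller radius. As $p\to\infty$,*
$$\Lambda(h)\sim\frac{(\pi/2)^{2n}}{2\sqrt{(\pi-4/\pi)\,n}} .$$

*Proof.* Put $x=\cos(\omega/2)$, so that $\omega\mapsto\omega+2\pi$ changes the sign of $x$. By the factorization (14) in Appendix B, $B=\mathsf b(x)$ for a polynomial $\mathsf b$ of degree $p$ with real zeros $x_i\le-1$.

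A dual of radius $(p-1)/2$ has $H=\mathsf h(x)+i\sin(\omega/2)\,\mathsf g(x)$, with real polynomials of degree less than $p$. Condition (3) reads
$$\mathsf b(x)\mathsf h(x)+\mathsf b(-x)\mathsf h(-x)=1,\qquad \mathsf b(x)\mathsf g(x)=\mathsf b(-x)\mathsf g(-x).$$
Since $\mathsf b(x)$ and $\mathsf b(-x)$ are coprime, $\mathsf g=0$, and $\mathsf h$ exists and is unique.

Dividing the first equation by $\mathsf b(x)\mathsf b(-x)$ gives a partial fraction decomposition whose two terms have their poles in opposite half-planes. Cauchy's formula along the imaginary axis separates them. For $x>0$ it gives
$$\mathsf h(-x)=\mathsf b(x)I(x),\qquad I(x)=\frac1{2\pi}\int_{\mathbb R}\frac{x}{x^2+y^2}\,\frac{dy}{|\mathsf b(iy)|^2}.$$
As $xI(x)$ has a positive limit at infinity, $\mathsf h$ has degree exactly $p-1$. So no shorter dual exists.

For $0<x\le1$ write $\mathsf b_\pm=\mathsf b(\pm x)$. Then $\mathsf h(x)=1/\mathsf b_+-\mathsf b_-I$, and Lagrange's identity gives
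$$[B]^2[H]^2=1+\big([B]^2I-\mathsf b_-/\mathsf b_+\big)^2 .$$
Since $0\le\mathsf b_-\le\mathsf b_+$, we obtain $\Lambda(h)=\sup_x[B]^2I+O(1)$.

Let $\Sigma=\sum_ix_i^{-2}=-(\log\mathsf b)''(0)$. By (4), in a complex neighbourhood of $x=0$,
$$\log\mathsf b(x)=n\log\frac{\sqrt{1-x^2}}{\arccos x}+O(\theta^n).$$
Hence $\mathsf b(0)\sim(2/\pi)^n$ and $\Sigma\sim n(1-4/\pi^2)$. Because $|x_i|\ge1$,
$$(1+y^2)^\Sigma\le\frac{|\mathsf b(iy)|^2}{\mathsf b(0)^2}\le e^{\Sigma y^2}.$$
It follows that $I(1)\sim\big(2\,\mathsf b(0)^2\sqrt{\pi\Sigma}\big)^{-1}$, which is the expression in the theorem.

It remains to show that the supremum is asymptotic to $I(1)$. We have $[B]\le\mathsf b_++\mathsf b_-=\sum_k\beta(k)e^{-ik\omega}\le1$, and $[B]=1$ at $x=1$. Fix $0<x_0<1$. For $x\ge x_0$ we have $I(x)\le I(1)/x_0$. For $x\le x_0$ we have $I(x)\le1/(2\mathsf b(0)^2)=O(\sqrt n\,I(1))$, while $[B]^2\le2\mathsf b(x_0)^2$ is exponentially small. Letting $x_0\to1$ completes the proof. ∎

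For $p=4$, the shortest dual in the normalization of [3] has the entries $\frac{56}9,-\frac{59}{18},\frac{32}{45},-\frac2{45}$, from the centre outwards. This gives $I(1)=643/45\approx14.3$, against $15.0$ from the asymptotic formula.

## 6 Application to the AZ algorithm

Let $q$ be finite. The spline extension problem of [3] uses periodic tensor product B-splines with $N$ knots per direction on $[0,1]^d$. They are sampled at those points of the $q$-fold oversampled grid that lie in a domain $\Omega$. Let $A_\Omega$ be the resulting matrix, and build $Z_\Omega$ in the same way from a compact dual $h$.

The AZ algorithm first solves
$$(I-A_\Omega Z_\Omega^*)A_\Omega x_1=(I-A_\Omega Z_\Omega^*)b,$$
and then returns $x=x_1+Z_\Omega^*(b-A_\Omega x_1)$. The upper bound below is a form of [4, Lemma 2.2].

**Proposition 8.** *If the first step is solved exactly in the least squares sense, then*
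$$\|b-A_\Omega x\|\le\Lambda(h)^d\,\min_y\|b-A_\Omega y\| .$$
*If $\Omega$ has nonempty interior, no smaller constant is valid for all $N$ and $b$.*

*Proof.* On the full periodic grid, $P=AZ^*$ is a tensor product of projectors, and $\|P\|\le\Lambda(h)^d$ by §2.2. A projector other than $0$ and $I$ on a Hilbert space satisfies $\|I-P\|=\|P\|$, see [10]. The matrix $I-A_\Omega Z_\Omega^*$ is a principal submatrix of $I-P$. The final residual equals $(I-A_\Omega Z_\Omega^*)(b-A_\Omega x_1)$, and $x_1$ minimizes its norm. This proves the bound.

On the infinite grid, $\|I-P\|=\Lambda(h)^d$. Choose a finitely supported $b\neq0$ with $\|(I-P)b\|\ge(\Lambda(h)^d-\varepsilon)\|b\|$. For large $N$, translate it by whole knot intervals far into the interior of $\Omega$. The rows of $(I-A_\Omega Z_\Omega^*)A_\Omega$ on the support of $(I-P)b$ then coincide with rows of $(I-P)A=0$. The final residual thus has norm at least $\|(I-P)b\|$, while the optimal one has norm at most $\|b\|$. ∎

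In every fixed dimension, then, the worst-case factor can be bounded independently of the degree precisely when the radius is at least $\frac4{\pi^2}p\log p-O(p)$. For $q=2$ and the shortest dual, the factor is of order $\big((\pi/2)^{2p}/\sqrt p\,\big)^d$.

## 7 Concluding remarks

A local projector onto uniform splines can be almost as stable as the orthogonal one, but its stencil must be longer than the B-spline by a logarithmic factor. Additional oversampling, even the use of all function values, affects only the $O(p)$ term of the threshold.

The constants in Theorem 1 have not been optimized, so the theorem does not prescribe a support for a particular low degree. The additive term in (1) limits its precision once $R$ exceeds $\frac8{\pi^2}n\log n$. We have not determined the exact exponential rate for $R$ proportional to $p$, except in Theorem 7, and we make no claim for nonuniform knots.

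## References

1. M. Actis, S. Figueroa and E. M. Garau, *Left inverses for B-spline subdivision matrices in tensor-product spaces*, arXiv:2511.03658.
2. C. de Boor, *On local linear functionals which vanish at all B-splines but one*, in Theory of Approximation with Applications, Academic Press, 1976, pp. 120–145.
3. V. Coppé and D. Huybrechs, *Efficient function approximation on general bounded domains using splines on a Cartesian grid*, arXiv:1911.07894.
4. V. Coppé, D. Huybrechs, R. Matthysen and M. Webb, *The AZ algorithm for least squares systems with a known incomplete generalized inverse*, arXiv:1912.03648.
5. A. G. García, M. A. Hernández-Medina and G. Pérez-Villalón, *On the existence of compactly supported reconstruction functions in a sampling problem*, arXiv:0806.2084.
6. J. Gauthier, L. Duval and J.-C. Pesquet, *Optimization of synthesis oversampled complex filter banks*, arXiv:0907.3654.
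7. K. G. Ivanov and V. Totik, *Fast decreasing polynomials*, Constr. Approx., 6 (1990), pp. 1–20.
8. K. Scherer and A. Yu. Shadrin, *New upper bound for the B-spline basis condition number II*, J. Approx. Theory, 99 (1999), pp. 217–229.
9. I. J. Schoenberg, *Cardinal interpolation and spline functions*, J. Approx. Theory, 2 (1969), pp. 167–206.
10. D. B. Szyld, *The many proofs of an identity on the norm of oblique projections*, Numer. Algorithms, 42 (2006), pp. 309–323.
11. H. Takahasi and M. Mori, *Double exponential formulas for numerical integration*, Publ. RIMS, 9 (1974), pp. 721–741.
12. M. Unser and A. Aldroubi, *A general sampling theory for nonideal acquisition devices*, IEEE Trans. Signal Process., 42 (1994), pp. 2915–2925.

## Appendix A Band-limited approximation of a steep step

Throughout this appendix, $s=2at/\pi$. Then $\sigma_a(t)=1/(1+e^{\pi s})$ and $e^{-a|t|}=e^{-\pi|s|/2}$.

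### A.1 Proof of Lemma 4

As a function of $s$, $G$ has type at most $V=\pi T/(2a)$. Let $m=\lfloor2a/\pi\rfloor$, so that $cn\le m\le n$, and define
$$\varphi(s)=\frac{e^{iVs}}{(1-is)^2\,(1-is/m)^{m+6n}}\prod_{k=1}^m\Big(1-\frac{is}k\Big).$$
For real $s$, the product has modulus at most $(\sinh(\pi s)/(\pi s))^{1/2}\le e^{\pi|s|/2}$. Hence $|\varphi(s)|\le e^{\pi|s|/2}/(1+s^2)$.

If $|t|\ge1$, then $|s|\ge m$ and $|1-is/m|\ge\sqrt2$. Using also $|1-is/k|\le\frac mk|1-is/m|$, we find
$$(1+s^2)|\varphi(s)|\le\frac{m^m}{m!}\,8^{-n}\le e^{-n}.$$
The two hypotheses therefore give
$$\int_{\mathbb R}|\varphi|\,|G-\sigma_a|\,ds\le\pi\varepsilon .$$

Since $G$ is bounded on $\mathbb R$, the Phragmén–Lindelöf principle shows that $e^{iVs}G$ is bounded in the upper half-plane. The rational factor of $\varphi$ is analytic there and is $O(|s|^{-2})$. Hence $\int\varphi G\,ds=0$.

The function $\sigma_a$ has residue $-1/\pi$ at each $s=iy$ with $y$ odd. It is uniformly bounded on circles of even integer radius. Closing the contour along these circles gives
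$$\int_{\mathbb R}\varphi\,\sigma_a\,ds=-2i\sum_{y=1,3,\dots}\varphi(iy).$$
All terms in the sum are positive, and
$$\varphi(iy)=\frac{e^{-Vy}\binom{m+y}y}{(1+y)^2(1+y/m)^{m+6n}}\ge\frac{e^{-Vy}\,m^y}{4^y\,e^{(1+6n/m)y}\,y!}\ge\frac{(cne^{-V})^y}{y!}.$$
Thus $\pi\varepsilon\ge2\sinh(cne^{-V})$. ∎

### A.2 Proof of Lemma 5

Constants may now depend on $D$, and we take $V_0\ge1$.

*Step 1: the window.* We start from
$$\sigma_a(t)=\frac12-\frac1\pi\int_0^\infty\frac{\sin(vs)}{\sinh v}\,dv$$
and define
$$\psi(v)=1-\big(1-e^{-\alpha(\cosh v-1)}\big)^2,\qquad \Phi(t)=\frac12-\frac1\pi\int_0^V\psi(v)\frac{\sin(vs)}{\sinh v}\,dv .$$
Then $\Phi$ has type at most $2aV/\pi$ in $t$. On $\mathbb R$, $\Phi'$ is even and $|\Phi'|\le Cn$. Since $0\le\psi(v)\le2e^{-2n}$ for $v\ge V$,
$$\Phi(t)-\sigma_a(t)=\frac1{2\pi i}\int_{\mathbb R}\frac{1-\psi(v)}{\sinh v}e^{ivs}\,dv+O(e^{-2n}).$$

The integrand is analytic in the strip $0\le\operatorname{Im}v\le\pi/2$. There $\operatorname{Re}\cosh v\ge0$, so
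$$|1-\psi(v)|\le e^{2\alpha}\min\big(\alpha|\cosh v-1|,2\big)^2 .$$
For $t\ge0$, move the contour to $v=\xi+i\pi/2$. On this line $|\cosh v-1|=|\sinh v|=\cosh\xi$. Splitting the integral where $\alpha\cosh\xi=2$ shows that
$$\int_{\mathbb R}\frac{\min(\alpha\cosh\xi,2)^2}{\cosh\xi}\,d\xi\le C\alpha .$$
We conclude that
$$|\Phi(t)-\sigma_a(t)|\le C\alpha e^{2\alpha}e^{-at}+Ce^{-2n},\qquad t\ge0 . \tag{12}$$

*Step 2: faster decay.* Let $\ell=10(D+1)n$ and $g(t)=(\sin t/t)^\ell$. This is the characteristic function of a sum $X$ of $\ell$ independent uniform variables on $[-1,1]$, which has variance $\ell/3$. On $[0,1]$, $g$ decreases and
$$g\le e^{-\ell t^2/6},\qquad 1-g\le\ell t^2/6,\qquad |g'|\le\ell t/3 .$$
For $t\ge1$ we have $|\sin t|/t\le(1+t)^{-1/5}$, so $g(t)\le(1+t)^{-2(D+1)n}$. Define
$$F(t)=-\frac1\gamma\int_t^\infty g\,\Phi',\qquad \gamma=-\int_{\mathbb R}g\,\Phi' .$$

By Parseval's identity, $\gamma=\mathbb E\,\kappa\big(\pi X/(2a)\big)$, where $\kappa(v)=\psi(v)\,v/\sinh v$ for $|v|\le V$ and $\kappa(v)=0$ otherwise. For all real $v$ we have $0\le1-\kappa(v)\le(1+\alpha)v^2$. Hence, for large $V_0$ and $n_0$,
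$$0\le1-\gamma\le\frac{C(1+\alpha)}n\le\frac12 . \tag{13}$$
The type of $F$, its symmetry, the bound $|F|\le Cn$ and the bound for $t\ge1$ now follow from the corresponding properties of $g$ and $\Phi'$.

*Step 3: the error on $[0,1]$.* Integration by parts gives
$$\gamma F(t)-\sigma_a(t)=\Big(g(t)(\Phi-\sigma_a)(t)+\int_t^1g'(\Phi-\sigma_a)\Big)+\Big(\int_t^1g'\sigma_a-(1-g(t))\sigma_a(t)\Big)+\Big(\gamma F(1)-g(1)\Phi(1)\Big).$$
By (12) and the monotonicity of $g$, the first bracket is at most $Cg(t)\big(\alpha e^{2\alpha}e^{-at}+e^{-2n}\big)\le C\delta W_a$ in modulus. The second is at most
$$\frac\ell3\int_t^\infty ye^{-2ay}\,dy+\frac{\ell t^2}6e^{-2at}\le\frac{C\ell}{a^2}e^{-3at/2}\le\frac CnW_a .$$
The third is at most $C\,4^{-n}(1+\delta)\le C\delta e^{-n}\le C\delta W_a$. Dividing by $\gamma$ and using (13) together with $\sigma_a\le W_a$ completes the proof. ∎

## Appendix B A short dual of at most exponential size

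We prove Lemma 6, first for finite $q$. Let $\zeta=e^{i\omega/q}$ and $Q=\lceil qn/2\rceil-1$. Then $B=\zeta^{-Q}b(\zeta)$ for a polynomial $b$ of degree $2Q$. Poisson summation gives the known factorization, see [3, Appendix B],
$$B(\omega)=\Big(\frac{\sin(\omega/2)}{q\sin(\omega/(2q))}\Big)^n\sum_k\beta(k+\epsilon)\,e^{-i(k+\epsilon)\omega/q}, \tag{14}$$
where $\epsilon\in\{0,\frac12\}$ is the fractional part of $(q-1)n/2$. The generating polynomials of the samples of $\beta$ at the integers and at the half-integers have only negative real zeros [9]. Each zero $\zeta_i$ of $b$ is therefore either negative or a $q$th root of unity different from $1$. The numbers $z_i=\zeta_i^q$ are real and nonzero, and at least one of them equals $1$.

Counting zeros with multiplicity, put
$$\Pi(z)=\prod_{i=1}^{2Q}(z-z_i),\qquad M=\prod_{i=1}^{2Q}\max(1,|z_i|),\qquad k=\#\{i:|z_i|<1\}.$$
For imaginary $z$ we have $|z-z_i|\ge\max(|z|,|z_i|)$. Hence
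$$|\Pi(z)|\ge M|z|^k\max(1,|z|)\quad(z\in i\mathbb R),\qquad |\Pi(z)|\le4^QM\quad(|z|=1). \tag{15}$$

The rational function $\varrho(\zeta)=\zeta^{qk}/\Pi(\zeta^q)$ vanishes at infinity and is invariant under rotation by $2\pi/q$. Consider the sector
$$S=\Big\{\zeta:\ -\frac{3\pi}{2q}<\arg\zeta<\frac\pi{2q}\Big\}.$$
It contains no zero of $b$, and $\zeta^q$ is imaginary on its boundary. Let $\varrho_S$ be the sum of the principal parts of $\varrho$ at its poles in $S$. The $q$ rotations of $S$ tile the plane, so
$$\sum_{j=0}^{q-1}\varrho_S(e^{2\pi ij/q}\zeta)=\varrho(\zeta).$$
Therefore $H_0=\varrho_S/(\varrho B)$ satisfies (3). The polynomial $b$ divides $\Pi(\zeta^q)$ and has no zero in $S$. So
$$H_0=\zeta^{Q-qk}\,\frac{\Pi(\zeta^q)}{b(\zeta)}\,\varrho_S(\zeta)$$
is a Laurent polynomial in $\zeta$ of degree $O(n)$.

For $|\omega|\le\pi/4$, the point $\zeta$ lies in $S$ at distance at least $c$ from $\partial S$. Cauchy's formula and (15) give
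$$|\varrho(\zeta)-\varrho_S(\zeta)|=\frac1{2\pi}\Big|\int_{\partial S}\frac{\varrho(y)}{y-\zeta}\,dy\Big|\le\frac CM,\qquad\text{so that}\qquad|BH_0|\le1+C4^Q .$$
On this interval $B\ge\hat\beta/2\ge e^{-Cn}$, and hence $|H_0|\le e^{Cn}$. By the Bernstein–Walsh inequality, a Laurent polynomial of degree $O(n)$ that is bounded by $e^{Cn}$ on a fixed arc obeys a bound of the same form on the whole unit circle. Averaging $H_0(\omega)$, $H_0(-\omega)$ and their complex conjugates preserves (3) and this bound. The result is the transform of a real even dual, which proves the lemma for finite $q$.

For $q=\infty$, start from the dual for $q=2$. It acts on splines as a combination of $O(n)$ point values, with weights at most $e^{Cn}$. Each point value equals the integral of the spline against a polynomial on one knot interval. By expansion in Legendre polynomials, that polynomial has $L^2$ norm at most $n$. Making these replacements and taking the even part gives a dual $h_0\in L^2(\mathbb R)$ of radius $O(n)$ with $\|h_0\|\le e^{Cn}$. Finally, $[H_0]^2$ is a trigonometric polynomial with $O(n)$ coefficients $\langle h_0,h_0(\cdot-k)\rangle$, so $[H_0]\le e^{Cn}$. ∎
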